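# Learning Energy Efficient Schedules over a Fading Channel with a Hard Delay Guarantee and Regret Independent of the State Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study on-line learning of the power optimal scheduler for a single user fading channel under an average delay constraint. Salodkar, Bhorkar, Karandikar and Borkar gave an asymptotic convergence theorem for a finite, irreducible model. We prove a finite time theorem that is uniform over models. We assume that arrivals and channel states are independent i.i.d. sequences with unknown laws, that power is a known convex function of the rate with marginal cost at most $\bar p$ per packet, and that the peak rate $M$ exceeds the largest arrival batch $A$. Our algorithm meets the running average delay target in every slot of every sample path. With probability $1-\alpha$, its energy over $T$ slots is within $C\bar pM\sqrt{T\log(2/\alpha)}$ of $T$ times the optimal average power. The constant $C$ depends only on $M/(M-A)$. It does not depend on the buffer size, the channel state space, the input laws or the delay target. Two-state examples show that, in the worst case, no scheduler with this delay guarantee improves on the order $\bar pM\sqrt T$, even if it knows the laws. When the optimal multiplier is unique and positive, the multiplier and value function iterates also converge almost surely.**

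***Index Terms*—Energy Efficient Scheduling, Constrained Markov Decision Processes, Post-Decision State, Regret**

## I. Introduction

A transmitter on a fading link saves energy by holding packets back. It can wait for a better channel and, since power is convex in the rate, it can spread a burst over several slots. The saving is paid for in delay. Minimizing average power under a bound on average delay is a constrained Markov decision problem (CMDP) [2], [3]. Its solution depends on the arrival and channel laws, which a real transmitter has to learn.

Asymptotic convergence of a learning algorithm leaves two concerns. First, the delay target may be missed throughout a transfer of finite length. Second, the cost of learning may grow with the buffer and with the resolution of the channel state. A generous delay target looks especially hard, because the optimal queue can then be long and slow to mix. We show that both difficulties can be avoided.

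### A. Related Work

Salodkar, Bhorkar, Karandikar and Borkar [1] applied two timescale stochastic approximation to the post-decision form of the dynamic programming equation. Their theorem asserts almost sure convergence of the value function and the Lagrange multiplier. It assumes a finite buffer, finitely many channel states and irreducibility, and it gives no rate. They asked whether the structure of the problem can be used to shorten convergence.

Fu and van der Schaar [4] and Mastronarde and van der Schaar [5] accelerated post-decision learning by exploiting convexity and by updating many backlog levels from one observation. Sakulkar and Krishnamachari [6] obtained bounded regret for a finite ergodic model in which a fixed penalty replaces the delay constraint. Their bound depends on the optimality gap and the mixing rate. Neely treated delay constraints with virtual queues [7], and studied the time needed to approach the minimum power required for stability [8].

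The closest finite time results concern general average reward CMDPs. Chen, Jain and Luo [9] obtained $\tilde O(\sqrt T)$ regret with bounded violation for finite ergodic models. Yu, Bae and Lee [10] recently gave an efficient algorithm with $\tilde O(\sqrt T)$ regret and violation for finite weakly communicating models. Their regret bound contains the squared number of states, the number of actions, bias spans and an inverse Slater constant. These results cover many more systems than ours. For the scheduling problem, however, they deteriorate with the buffer size and the number of channel states, and they permit violations.

Regret that does not grow with the controlled state space is known for some unconstrained problems [11], [12]. Budgets that must stay nonnegative at all times have been studied in resource allocation without a controlled queue [13], [14].

### B. Our Contributions

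For the model of Section II, we give one algorithm with the following properties (Theorem 1). It knows neither the input laws nor the horizon.

1. The running average delay never exceeds the target.
2. The expected regret is at most $C\bar pM\sqrt T$ for every $T$, with no logarithmic factor and with sub-Gaussian tails. The constant depends only on $M/(M-A)$, and is absolute when $M\ge 2A$. The buffer may be infinite and the channel state space is arbitrary. No irreducibility, mixing or Slater condition is needed.
3. The iterates converge almost surely, as in [1], whenever the optimal multiplier is unique and positive.

Theorem 2 shows that the order in item 2 is optimal over this class of models, among schedulers with property 1.

Several ingredients are borrowed. The post-decision formulation is from [1], and the use of convexity and shared observations follows [4], [5]. Pricing by accumulated constraint slack appears in [7], [10]. Our multiplier rule is dual averaging [15] with a logarithmic barrier, a regularizer used for instance in [16]. The comparison argument in Lemma 1 is of Thompson's type [17].

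The uniform bound comes from combining these with two estimates that hold for every law. The value function changes by at most the same *factor* as the multiplier $\lambda$. Also, the optimal queue drifts downward above a level of order $\lambda^{-1/2}$. Together these estimates replace mixing time bounds.

Sections II and III give the model and the problem. Section IV develops the post-decision equation, and Section V presents the algorithm. Section VI describes the worst case examples, and Section VII concludes. The theorems are stated formally and proved in the Appendix.

## II. System Model

At the start of slot $n$, the transmitter receives $A_n\in\{0,\dots,A\}$ packets and observes the channel state $X_n$, which lies in an arbitrary measurable space. The sequences $\{A_n\}$ and $\{X_n\}$ are i.i.d. and independent of each other. Their laws are unknown. We write $\xi_n=(A_n,X_n)$ and $\bar a=\mathbf E A_n$.

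Let $Q_n$ be the queue length, $U_n$ the number of packets sent and $B_n$ the backlog left after transmission:
$$Q_n=B_{n-1}+A_n,\qquad B_n=Q_n-U_n,\qquad B_0=0. \tag{1}$$
We require $0\le U_n\le\min\{M,Q_n\}$ and $B_n\le K$. Here $M>A$ is the peak rate and $K\in\{1,2,\dots,\infty\}$. A buffer of size $K+A$ therefore never overflows. Put
$$m=M-A,\qquad \rho=M/m.$$

Sending $u$ packets in state $x$ takes energy $P(x,u)$. This function is known and measurable, with $P(x,0)=0$. Its increments $p_j(x)=P(x,j)-P(x,j-1)$ satisfy
$$0\le p_1(x)\le\dots\le p_M(x)\le\bar p. \tag{2}$$
We write $P_n=P(X_n,U_n)$. Remark 2 explains how the power law of [1], which has no explicit peak rate, fits this model.

A *scheduler* chooses $U_n$ from the observations up to and including $\xi_n$, possibly with independent randomization. Except in statements that display $\bar p$, we choose the unit of energy so that $\bar p=1$.

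## III. Problem Description

### A. The Constrained Problem and Its Finite Time Form

Let $d\ge1$ be the delay target in slots. By Little's law it corresponds to the mean queue length $d\bar a$. The problem of [1] is
$$\text{minimize }\ \limsup_{T}\frac1T\,\mathbf E\sum_{n\le T}P_n\quad\text{subject to}\quad\limsup_T\frac1T\,\mathbf E\sum_{n\le T}Q_n\le d\bar a. \tag{3}$$
Let $P^*$ be its infimum over all schedulers, including those that know the laws.

We hold the learner to the stronger requirement
$$\sum_{n\le T}Q_n\le d\sum_{n\le T}A_n \tag{4}$$
for every $T$ and every sample path. We still measure it against the value of (3), through the *regret*
$$R_T=\sum_{n\le T}P_n-TP^*. \tag{5}$$

With $D=d-1$, define the *delay credit*
$$Z_T=\sum_{n\le T}(DA_n-B_n),\qquad Z_0=0. \tag{6}$$
By (1), inequality (4) is equivalent to $Z_T\ge-B_T$. It is thus enough to keep the credit nonnegative.

### B. The Lagrangian Approach

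Fix a multiplier $\lambda>0$ and a finite cap $k$ with $1\le k\le K$. Let
$$g_k(\lambda)=\lim_{T\to\infty}\frac1T\min\mathbf E\sum_{n\le T}(P_n+\lambda B_n),$$
where the minimum is over schedulers with $B_n\le k$. The limit exists by (8) below. Define
$$g(\lambda)=\inf_k g_k(\lambda),\qquad G(\lambda)=g(\lambda)-\lambda D\bar a,\qquad G^*=\sup_{\lambda>0}G(\lambda). \tag{7}$$
The function $g$ is concave and nondecreasing. Sending every packet on arrival shows that $0\le g\le\bar a$. The *dual gap* $\Delta(\lambda)=G^*-G(\lambda)$ is convex and nonnegative. The proof will show that $G^*=P^*$.

## IV. Post-Decision State Framework

Since the inputs are i.i.d., the backlog alone serves as the post-decision state. For $\xi=(a,x)$ and $q=b+a$, the dynamic programming equation is
$$V(b)+g_k(\lambda)=\mathbf E f(b,\xi),\qquad f(b,\xi)=\min_{b'}\{P(x,q-b')+\lambda b'+V(b')\}. \tag{8}$$
Here $0\le b\le k$, and the minimum is over $(q-M)^+\le b'\le\min\{q,k\}$. Let $\pi(b,\xi)$ be the smallest minimizer.

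We normalize $V(0)=0$ and work with the marginal costs of holding a packet,
$$w_i=\lambda+V(i)-V(i-1),\qquad 1\le i\le k.$$
If $w$ is nondecreasing, then $f(b,\xi)$ is the sum of the $q$ smallest entries of the list
$$p_1(x),\dots,p_M(x),\ w_1,\dots,w_k.$$
Taking differences in $b$ turns (8) into
$$w_i=\lambda+\Omega(w)_i,\qquad \Omega(w)_i=\mathbf E\big[\text{the }(i+a)\text{-th smallest entry of the list}\big]. \tag{9}$$

Lemma 1 shows that (9) has a unique positive solution and that this solution is nondecreasing. It yields a convex function $V=V_\lambda$ for which $\mathbf Ef(b,\xi)-V(b)$ is constant in $b$. Summing along trajectories identifies the constant as $g_k(\lambda)$ and shows that any minimizing rule attains it.

Set $w_i=0$ for $i\le0$ and $w_i=\infty$ for $i>k$. Pairing the $j$-th transmission with queue position $q+1-j$ gives
$$f(b,\xi)=\sum_{i=1}^{(q-M)^+}w_i+\sum_{j=1}^M\min\{p_j(x),w_{q+1-j}\}, \tag{10}$$
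$$\pi(b,\xi)=q-\sum_{j=1}^M\mathbf 1\{j\le q,\ p_j(x)\le w_{q+1-j}\}. \tag{11}$$
The channel therefore enters (8) only through the $M$ one-dimensional laws of the variables $p_j(X)$. This is why the size of the channel state space will not matter.

## V. On-Line Algorithm

For $n\ge2$, let $N$ be the largest power of two smaller than $n$. The model used in slot $n$ is the product of the empirical laws of $A_1,\dots,A_N$ and of $X_1,\dots,X_N$, with cap
$$k_n=\min\{K,\lfloor m\sqrt N\rfloor\}.$$
In slot 1 we use any fixed product law and $k_1=1$. The multiplier is read off the credit:
$$\frac1{\lambda_n}=\frac12+\frac{Z_{n-1}}{S_n},\qquad S_n=16M\sqrt n. \tag{12}$$

> **Algorithm 1.** Start with $B_0=Z_0=0$. In each slot $n$:
>
> 1. Compute $\lambda_n$ from (12).
> 2. Solve (9) for the current model, with cap $k_n$ and multiplier $\lambda_n$. Call the resulting value function $V_n$ and the resulting rule $\pi_n$.
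> 3. Observe $\xi_n$. Keep $B_n=\pi_n(B_{n-1},\xi_n)$ packets and send the rest.
> 4. Set $Z_n=Z_{n-1}+DA_n-B_n$.

The algorithm has no exploration phase and no separate safety rule. When the credit falls, the multiplier rises early enough for the queue to drain before the credit runs out. The Appendix proves this, together with the regret bound.

*Remark 1:* When the credit changes by a small relative amount, and apart from the slow growth of $S_n$, rule (12) moves the multiplier by about $(\lambda_n^2/S_n)(B_n-DA_n)$. It resembles the dual iteration of [1] with a step size proportional to $\lambda_n^2$. This scaling lets one tuning serve every delay target.

*Remark 2:* Let $K$ be finite and $A\ge1$. Consider the power law $P(x,u)=\frac{WN_0}{x}(2^{u\ell/W}-1)$ of [1], with bandwidth $W$, packet size $\ell$, gains in $[x_{\min},x_{\max}]\subset(0,\infty)$ and no peak rate. Imposing the peak rate
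$$M=\max\{2A,\ A+\lceil (W/\ell)\log_2(x_{\max}/x_{\min})\rceil\}$$
does not change $P^*$.

To see this, apply (11) with a peak rate too large ever to bind. The backlog rises to a level $b'$ only if $w_{b'}<p_A(x_{\min})$, so every positive level reached from zero satisfies this inequality. Sending more than $M$ packets from such a level $b$ would require $p_{M+1}(x_{\max})\le w_b<p_A(x_{\min})$, which the choice of $M$ excludes. Hence $G$, and with it $P^*=G^*$, is unchanged. Theorem 1 then applies with $\bar p=p_M(x_{\min})$ and an absolute constant.

## VI. Worst Case Examples

Fix integers $h,J\ge1$, and set
$$A_n\equiv A=h,\qquad M=2h,\qquad K=Jh,\qquad d=1+J/2.$$
The channel is good or bad with equal probability. For some $\eta_0<\eta_1$, the marginal costs satisfy (2) and
$$p_{h+1}=\dots=p_{2h}=\eta_0\ \text{ in the good state},\qquad p_1=\dots=p_h=\eta_1\ \text{ in the bad state}.$$
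Linear costs allow $\eta_0=0$ and $\eta_1=\bar p$. For $h=1$, the family includes the power law of [1] with two sufficiently separated gains.

The *lazy* scheduler sends as much as possible in good slots and as little as possible in bad ones. It solves (3) and meets the delay target exactly on average. Its credit fluctuates on the scale $\sqrt T$. Under (4), a deficit must be paid for, while a surplus cannot be used.

Theorem 2 turns this observation into a lower bound of $(\eta_1-\eta_0)M\sqrt T/31$ for large $T$. The constant does not depend on $J$. Thus the worst case coefficient of $\sqrt T$ neither grows nor vanishes along this family of increasing buffers and delay targets.

## VII. Conclusions and Discussions

For independent i.i.d. inputs, bounded convex costs and a peak rate above the largest arrival batch, the optimal power can be learned at a rate that does not depend on the buffer, the channel state space or the delay target. The running delay constraint need never be violated. Under that guarantee, the rate is optimal in the worst case.

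The result has limits. Algorithm 1 solves a fixed point equation with up to $M\sqrt n$ unknowns in slot $n$, which costs more than the single update of [1]. We have not optimized the constants, and particular laws may admit smaller regret. Uniform bounds for Markov inputs and for several users are not established here.

## Appendix

*Theorem 1:* In the model of Section II, Algorithm 1 has the following properties for every $d\ge1$ and every $K\le\infty$.

(a) Inequality (4) holds for all $T$, for every sequence of arrivals in $\{0,\dots,A\}$ and every sequence of channel states.

(b) There is a constant $C$, depending only on an upper bound for $M/(M-A)$, such that for all $T\ge1$ and $\alpha\in(0,1)$,
$$\Pr\Big(|R_T|>C\bar pM\sqrt{T\log(2/\alpha)}\Big)\le\alpha,\qquad \mathbf E|R_T|\le C\bar pM\sqrt T.$$
In particular, the average power converges to $P^*$ almost surely.

(c) If $G$ has exactly one maximizer $\lambda^*$ in $(0,\infty)$, then almost surely $\lambda_n\to\lambda^*$ and $V_n(b)\to V_{\lambda^*}(b)$ for each backlog level $b$. Here $V_{\lambda^*}$ is computed under the true law, with cap $K$ if $K$ is finite and with any sufficiently large cap otherwise.

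*Theorem 2:* For each example of Section VI there is a $T_0$ with the following property. If $T\ge T_0$ and a scheduler satisfies (4) almost surely at the single time $T$, then
$$\mathbf ER_T\ge(\eta_1-\eta_0)M\sqrt T/31.$$
The scheduler may know the laws and $T$.

The proof of Theorem 1 has three parts. Lemmas 1–4 give estimates for the model, Lemmas 5–8 analyze the algorithm, and a final step combines the upper and lower bounds on the energy.

Throughout, $C$ denotes constants depending only on an upper bound for $\rho$. For a window $t<n\le T$, the symbol $\mathcal M$ denotes a sum over the window of martingale differences, each bounded by $CM$ in absolute value. Both $C$ and $\mathcal M$ may change from line to line.

We use two standard inequalities. The Azuma–Hoeffding inequality states that a sum of $n$ martingale differences bounded by $c$ exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2nc^2)}$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18] states that the empirical distribution function of $N$ i.i.d. real variables is at uniform distance more than $s$ from the true one with probability at most $2e^{-2Ns^2}$.

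### A. Estimates for the Model

Lemmas 1 and 2 hold for every input law, including the empirical ones.

*Lemma 1:* Equation (9) has a unique positive solution. It is nondecreasing and has the following properties.

(i) $\lambda\lceil i/M\rceil\le w_i\le1+\lambda\lceil i/m\rceil$. Hence $0\le V(i)-V(i-1)\le1+\lambda i/m$.

(ii) If $\lambda\le\lambda'$, then $V_\lambda\le V_{\lambda'}\le(\lambda'/\lambda)V_\lambda$.

(iii) If $b'=\pi(b,\xi)>0$, then either $b'\le b-m$, or else both $\lambda<1$ and $\lambda b'<M$.

(iv) If $M/\lambda\le k<k'$, the solution with cap $k$ consists of the first $k$ entries of the solution with cap $k'$.

*Proof:* For nonnegative nondecreasing $w$, the $(i+a)$-th smallest entry of the list lies between $w_{i-M}$ and $\max\{1,w_{i-m}\}$. So the continuous map $w\mapsto\lambda+\Omega(w)$ preserves the compact convex set of nondecreasing vectors satisfying the bounds in (i). Brouwer's theorem gives a solution in this set.

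The map $\Omega$ is monotone, and $\Omega(sw)\le s\Omega(w)$ for $s\ge1$ because $p_j\ge0$. Let $w,w'$ be positive solutions for arbitrary multipliers $\lambda,\lambda'$. Suppose that $s=\max_iw_i'/w_i>1$, with the maximum attained at $i$. Then
$$sw_i=w_i'\le\lambda'+s\Omega(w)_i=\lambda'+sw_i-s\lambda,$$
so $s\le\lambda'/\lambda$. In all cases, therefore, $w'\le\max\{1,\lambda'/\lambda\}w$. This proves uniqueness. Since the increments of $V$ are the entries of $\Omega(w)$, it also proves (ii).

For (iii), if $b'=q-M$ then $b'\le b-m$. Otherwise $b'-1$ is feasible and strictly worse, so $w_{b'}<p_{q-b'+1}(x)\le1$. The lower bound in (i) gives the second alternative.

For (iv), the entries $w_i$ with $i>k$ are at least $w_k\ge1$. Deleting them does not change the $k+M$ smallest entries of the list. The first $k$ entries thus solve (9) with cap $k$. ■

*Lemma 2:* Let $0<\lambda\le2$.

(i) If $10M/\sqrt\lambda\le b\le k$, then
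$$\mathbf E\pi(b,\xi)-b\le-\frac{\lambda b}{2(1+\lambda b/m)}.$$

(ii) $g_k(\lambda)\le g(\lambda)+401M^2/k$.

*Proof:* We first describe a clipping construction. Given causally proposed transmissions $U_n'\in\{0,\dots,M\}$ and an integer $j\ge1$, put
$$B_n=\min\{j,(B_{n-1}+A_n-U_n')^+\},\qquad O_n=(B_{n-1}+A_n-U_n'-j)^+.$$
If $O_n=0$, this scheduler sends at most $U'_n$ packets. If $O_n>0$, it sends $U_n'+O_n\le A_n$ packets. So it is feasible and uses energy at most $P(X_n,U'_n)+O_n$.

Suppose that $A_n-U_n'$ has nonpositive conditional mean whenever $B_{n-1}>j/2$. Then the expectation of $((B_n-j/2)^+)^2$ increases in slot $n$ by at most $M^2-j\mathbf EO_n$. Consequently,
$$\frac1T\sum_{n\le T}\mathbf EO_n\le M^2/j. \tag{13}$$

Next choose $\theta\in[0,1]$ such that
$$\mathbf E\#\{i:p_i(X)<\theta\}\le\bar a\le\mathbf E\#\{i:p_i(X)\le\theta\}.$$
Randomizing between these two counts gives a rate $U^\circ$ that has mean $\bar a$ and minimizes $P(X,u)-\theta u$. Put $F=\mathbf EP(X,U^\circ)$. Every random rate $U$ satisfies
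$$\mathbf EP(X,U)\ge F+\theta(\mathbf EU-\bar a). \tag{14}$$
A scheduler with bounded backlog has long-run mean rate $\bar a$, so $g\ge F$. Clipping the proposals $U^\circ$ gives
$$g_k(\lambda)\le F+\lambda j+M^2/j,\qquad1\le j\le k. \tag{15}$$

For (i), take $j=\lceil M/\sqrt\lambda\rceil\le k$. Since $\lambda\le2$, (15) gives $g_k(\lambda)-F+\lambda M\le5M\sqrt\lambda$. The function $L(b)=V(b)-\theta b$ is convex. From (8), (14) and $\pi\ge b-M$,
$$\mathbf EL(\pi)-L(b)\le g_k(\lambda)-F-\lambda(b-M)\le-\lambda b/2$$
for every $b\in[10M/\sqrt\lambda,k]$. No such $b$ can minimize $L$ on $\{0,\dots,k\}$. All minimizers lie to the left of this range, so the slope $s=L(b)-L(b-1)$ is positive. Also $s\le1+\lambda b/m$ by Lemma 1(i). Convexity gives $s(\mathbf E\pi-b)\le\mathbf EL(\pi)-L(b)$, and (i) follows.

For (ii), suppose first that $k\le20M/\sqrt\lambda$. Then $\lambda k\le400M^2/k$, and (15) with $j=k$ suffices.

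Otherwise, take any finite $k'$ with $k\le k'\le K$. Simulate the optimal rule for cap $k'$ and clip its transmissions with $j=k$. By induction, the clipped backlog never exceeds the simulated one. When the clipped backlog exceeds $k/2$, part (i) therefore applies to the simulated one. Now (13) gives $g_k(\lambda)\le g_{k'}(\lambda)+M^2/k$. Take the infimum over $k'$. ■

Consider now an estimated product law, with expectation $\hat{\mathbf E}$ and optimal costs $\hat g_k$. Let $\varepsilon_0$ be the uniform distance between the estimated and true distribution functions of the arrivals. Let $\varepsilon_j$ be the corresponding distance for $p_j(X)$. Put
$$e=M\varepsilon_0+\sum_{j=1}^M\varepsilon_j.$$

*Lemma 3:* Let $V,f,\pi$ be obtained from the estimated law. The oscillation of $f(b,\cdot)$ is at most $M(2+\lambda b/m)$, and
$$|\hat{\mathbf E}f(b,\xi)-\mathbf Ef(b,\xi)|\le(1+\lambda b/m)e,\qquad|\hat{\mathbf E}\pi(b,\xi)-\mathbf E\pi(b,\xi)|\le2e,$$
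$$\hat g_k(\lambda)\le g_k(\lambda)+(1+\rho)e.$$

*Proof:* Each increment of $f$ in $a$ is an entry of the list and lies between $0$ and $\max\{1,w_{b-m}\}\le1+\lambda b/m$. For fixed $a$, the part of (10) that depends on $x$ is a sum of $M$ terms, the $j$-th being a 1-Lipschitz function of $p_j(x)\in[0,1]$. This bounds the oscillation. Replacing the two factors of the product law one at a time gives the first inequality.

The $j$-th indicator in (11) is monotone in $a$ and in $p_j(x)$ separately, so its mean changes by at most $\varepsilon_0+\varepsilon_j$. The mean of $a$ changes by at most $M\varepsilon_0$. This gives the second inequality.

Finally, run the optimal rule of the true law from an empty queue. By Lemma 1(iii), its backlog satisfies $\lambda B_n<M$. Along its trajectory,
$$P_n+\lambda B_n+V(B_n)\ge f(B_{n-1},\xi_n).$$
By the first inequality, the conditional mean of the right side is at least $V(B_{n-1})+\hat g_k(\lambda)-(1+\rho)e$. Averaging over $n$ gives the third inequality. ■

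Set $\bar\lambda=2/\max\{1,D\}$. For $\lambda\ge1$, Lemma 1(iii) shows that the optimal rule started at zero holds no packets. So $g$ is constant and $G$ is nonincreasing on $[1,\infty)$. For $\lambda D\ge1$, we have $G(\lambda)\le0\le G(0+)$. It follows that
$$G^*\ge0,\qquad \inf_{0<\lambda\le\bar\lambda/2}\Delta(\lambda)=0. \tag{16}$$

*Lemma 4:* For any scheduler, any $0<\lambda\le\bar\lambda$ and any $0\le t<T$,
$$\sum_{n=t+1}^T(P_n-G(\lambda))\ge\lambda(Z_T-Z_t)-CB_T+\mathcal M. \tag{17}$$
Moreover, $P^*\ge G^*$.

*Proof:* Use the true law and the cap $k=\min\{K,MT\}$, which no backlog exceeds up to time $T$. Put $j=\lceil M/\lambda\rceil$ and $\tilde w_i=w_{\min\{i,j\}}$ for $1\le i\le k$. Define $\tilde V$ and $\tilde f$ from $\tilde w$. Lemma 1(i) gives $\tilde w_i\le\rho+5$. Hence $0\le\tilde V(b)\le Cb$, and $\tilde f(b,\cdot)$ has oscillation at most $CM$.

Wherever $w$ and $\tilde w$ differ, both are at least 1. By (11), they give the same rule $\pi$. The function $V-\tilde V$ is nondecreasing and vanishes up to $j$, while $\pi(b,\xi)\le\max\{b,j\}$ by Lemma 1(iii). Therefore
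$$\tilde f(b,\xi)-\tilde V(b)\ge f(b,\xi)-V(b),$$
and so $\mathbf E\tilde f(b,\xi)\ge\tilde V(b)+g(\lambda)$.

Every scheduler satisfies $P_n+\lambda B_n+\tilde V(B_n)\ge\tilde f(B_{n-1},\xi_n)$. Summing gives
$$\sum_{n=t+1}^T(P_n+\lambda B_n-g(\lambda))\ge-CB_T+\mathcal M.$$
The terms $\lambda D(A_n-\bar a)$ are martingale differences bounded by $2M$, so (17) follows.

A scheduler feasible for (3) has $\liminf_T\mathbf EZ_T/T\ge0$, and $\mathbf EB_T$ is bounded along a subsequence. Taking expectations in (17) along that subsequence gives $P^*\ge G(\lambda)$. Now use (16). ■

### B. Analysis of the Algorithm

*Lemma 5:* For every input sequence, Algorithm 1 is well defined and
$$Z_n\ge4\sqrt{n+1}\,B_n. \tag{18}$$
Moreover, $\lambda_n\le2$, $B_n\le m\sqrt n$, and
$$\lambda_n\max\{B_{n-1},B_n\}\le4M,\qquad\frac{\lambda_{n+1}}{\lambda_n}\le1+\frac1{2n}+\frac{2\lambda_nB_n}{S_n}. \tag{19}$$

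*Proof:* The caps are nondecreasing and $k_n\le m\sqrt n$. We prove (18) by induction, starting from $Z_0=B_0=0$. The hypothesis $Z_{n-1}\ge0$ gives $0<\lambda_n\le2$. If $B_n=0$, then $Z_n\ge Z_{n-1}\ge0$. Otherwise Lemma 1(iii) leaves two cases.

If $B_{n-1}\ge B_n+m$, then, using $m\sqrt n\ge B_n$,
$$Z_n\ge4\sqrt n(B_n+m)-B_n\ge(4\sqrt n+3)B_n.$$
If $\lambda_n<1$ and $\lambda_nB_n<M$, then (12) gives $1/\lambda_n<2Z_{n-1}/S_n$. Thus $Z_{n-1}>8\sqrt nB_n$ and $Z_n\ge(8\sqrt n-1)B_n$. Both cases imply (18).

By (12) and (18), $\lambda_nB_{n-1}\le4M$. Lemma 1(iii) extends this bound to $\lambda_nB_n$. Finally, put $u=\lambda_nB_n/S_n\le1/4$. Then
$$S_{n+1}/\lambda_{n+1}\ge Z_n+S_n/2\ge(1-u)S_n/\lambda_n. \tag{20}$$
Hence $\lambda_{n+1}/\lambda_n\le(1+\frac1{2n})(1+\frac43u)$, which gives (19). ■

This proves Theorem 1(a). Let $e_n$ be the error $e$ of the model used in slot $n$. It is determined by the slots before $n$.

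The next lemma controls the cost of changing the multiplier.

*Lemma 6:* For $0\le t<T$,
$$\sum_{n=t+1}^T\frac{\lambda_nB_n^2}{S_n}\le CB_t+C\sum_{n=t+1}^T\Big(e_n+\frac M{\sqrt n}\Big)+\mathcal M.$$

*Proof:* Put $\beta_n=10M/\sqrt{\lambda_n}$ and $H_n=(B_{n-1}-\beta_n)^+$. Since $|B_n-B_{n-1}|\le M$,
$$((B_n-\beta_n)^+)^2\le H_n^2+2H_n(B_n-B_{n-1})+M^2.$$
Apply Lemma 2(i) to the empirical model, and then use Lemma 3 and (19). The conditional mean of the middle term is at most
$$-\frac{\lambda_nH_nB_{n-1}}{5\rho}+4H_ne_n\le-\frac{\lambda_nB_{n-1}^2-100M^2}{10\rho}+4M\sqrt n\,e_n.$$
Here we used $H_nB_{n-1}\ge(B_{n-1}^2-\beta_n^2)/2$. By (19), we also have $\lambda_nB_{n-1}^2\ge\lambda_nB_n^2-8M^2$ on every path.

Replacing $\beta_n$ by $\beta_{n+1}$ can increase the square only if $\lambda_{n+1}>\lambda_n$ and $H_{n+1}>0$. In that case $H_{n+1}+\beta_{n+1}=B_n$, so $H_{n+1}\beta_{n+1}\le B_n^2/4$. Using (19) and $B_n/S_n\le1/(16\rho)$,
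$$H_{n+1}^2-((B_n-\beta_n)^+)^2\le2H_{n+1}(\beta_n-\beta_{n+1})\le\frac{B_n^2}4\Big(\frac{\lambda_{n+1}}{\lambda_n}-1\Big)\le M^2+\frac{\lambda_nB_n^2}{32\rho}.$$

Since $\frac1{10}-\frac1{32}>\frac1{20}$, these estimates give
$$\frac{\lambda_nB_n^2}{20\rho}\le H_n^2-H_{n+1}^2+CM^2+4M\sqrt n\,e_n+\zeta_n,$$
where $\zeta_n$ is a martingale difference with $|\zeta_n|\le4M^2\sqrt n$. Divide by $S_n$ and sum. As $S_n$ is increasing, the terms $(H_n^2-H_{n+1}^2)/S_n$ add up to at most $H_{t+1}^2/S_{t+1}\le B_t$. ■

From now on, $\mathcal E(t,T)$ denotes any quantity of the form
$$C\Big[B_t+\sum_{l:\ t<2^l<T}B_{2^l}+\sum_{n=t+1}^T\Big(e_n+\frac M{\sqrt n}\Big)\Big]+\mathcal M.$$

*Lemma 7:* For $0\le t<T$,
$$\sum_{n=t+1}^T\big(P_n+\lambda_nB_n-g(\lambda_n)\big)\le\mathcal E(t,T).$$

*Proof:* The action in slot $n$ attains the minimum in the empirical version of (8). Either $k_n=K$, or $M^2/k_n\le CM/\sqrt n$. So Lemma 2(ii), Lemma 3 and (19) give
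$$P_n+\lambda_nB_n-g(\lambda_n)\le V_n(B_{n-1})-V_n(B_n)+C(e_n+M/\sqrt n)+\zeta_n,$$
where $\zeta_n$ is a martingale difference bounded by $CM$. The value terms sum to at most
$$V_{t+1}(B_t)+\sum_{n=t+1}^{T-1}\big(V_{n+1}(B_n)-V_n(B_n)\big).$$

By Lemma 1(i) and (19), both $V_n(B_n)$ and $V_{n+1}(B_n)$ lie in $[0,5\rho B_n]$. This bounds the first term, and also the terms in which $n$ is a power of two. For every other $n$, the model and the cap are unchanged. Lemma 1(ii) and (19) then give
$$V_{n+1}(B_n)-V_n(B_n)\le5\rho B_n\Big(\frac1{2n}+\frac{2\lambda_nB_n}{S_n}\Big)\le\frac{CM}{\sqrt n}+\frac{C\lambda_nB_n^2}{S_n}.$$
Lemma 6 completes the proof. ■

It remains to analyze the multiplier. To keep the bounds independent of $D$, we use the truncated multiplier $\mu_n=\min\{\lambda_n,\bar\lambda\}$. For a fixed comparison value $\lambda_0\in(0,\bar\lambda]$ and for $z\ge0$, define
$$\Phi_n(z)=\sup_{0<\lambda\le\bar\lambda}\Big\{S_n\log\frac\lambda{\lambda_0}-(\lambda-\lambda_0)\Big(z+\frac{S_n}2\Big)\Big\}.$$
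Then $\Phi_n\ge0$. With $S_0=0$, we have $\Phi_0(0)=0$.

*Lemma 8:* For $0\le t<T$,
$$\begin{aligned}\sum_{n=t+1}^T\Big(P_n-G^*+\frac{\Delta(\mu_n)}2\Big)\le{}&\lambda_0(Z_T-Z_t)+\Phi_t(Z_t)-\Phi_T(Z_T)\\&+\sum_{n=t+1}^T(S_n-S_{n-1})\Big(1+\log\frac{\mu_n}{\lambda_0}\Big)+\mathcal E(t,T).\end{aligned} \tag{21}$$

*Proof:* We first show that
$$g(\lambda_n)-\lambda_nB_n-G^*\le\mu_n(D\bar a-B_n)-\Delta(\mu_n)/2. \tag{22}$$
If $\mu_n=\lambda_n$, this follows from (7) and $\Delta\ge0$. Otherwise $\mu_nD=2$. Since $g\le\bar a$, the left side is then at most $\mu_n(D\bar a-B_n)-(\bar a+G^*)$. Also $\Delta(\mu_n)\le G^*+2\bar a\le2(\bar a+G^*)$. This proves (22).

The difference between $\mu_n(D\bar a-B_n)$ and $\mu_n(Z_n-Z_{n-1})$ is a martingale difference bounded by $2M$. By Lemma 7 and (22), the left side of (21) is therefore at most
$$\sum_{n=t+1}^T\mu_n(Z_n-Z_{n-1})+\mathcal E(t,T).$$

For $n\ge1$, the supremum defining $\Phi_n(z)$ is attained at $\mu(z)=\min\{\bar\lambda,S_n/(z+S_n/2)\}$. We have $\mu(Z_{n-1})=\mu_n$ and $\Phi_n'=\lambda_0-\mu$. This derivative is Lipschitz, and $\Phi_n''\le\mu^2/S_n$ almost everywhere. By (20), $\mu(z)\le\frac43\mu_n$ between $Z_{n-1}$ and $Z_n$. By (19) and $\mu_nD\le2$, we have $\mu_n|Z_n-Z_{n-1}|\le4M$. Taylor's formula gives
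$$\Phi_n(Z_n)-\Phi_n(Z_{n-1})\le(\lambda_0-\mu_n)(Z_n-Z_{n-1})+M/\sqrt n.$$
Using $\lambda=\mu_n$ in the supremum for $\Phi_{n-1}$, together with $\lambda_0\le2$, gives
$$\Phi_n(Z_{n-1})-\Phi_{n-1}(Z_{n-1})\le(S_n-S_{n-1})\big(1+\log(\mu_n/\lambda_0)\big).$$
Adding the last two inequalities and summing over $n$ proves (21). ■

### C. Completion of the Proof of Theorem 1

*Part (b).* Fix $T$ and put $\gamma=M/\sqrt T$. Choose the deterministic comparison value $\lambda_0$ by
$$2\lambda_0=\sup\{\lambda\in(0,\bar\lambda]:\Delta(\lambda)\le\gamma\}.$$
The set is nonempty by (16), and $\Delta(2\lambda_0)\le\gamma$ by continuity. If $2\lambda_0<\bar\lambda$, then $\Delta(2\lambda_0)=\gamma$ and $\Delta$ has infimum zero on $(0,2\lambda_0]$. By convexity, its slope to the right of $2\lambda_0$ is then at least $\gamma/(2\lambda_0)$. In all cases,
$$\lambda/\lambda_0\le2+2\Delta(\lambda)/\gamma,\qquad0<\lambda\le\bar\lambda. \tag{23}$$

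For $x,c>0$ we have $1+\log x\le x/c+\log c$. Take $x=\mu_n/\lambda_0$ and $c=128\sqrt{T/n}$. Since $S_n-S_{n-1}\le16M/\sqrt n$, (23) gives
$$(S_n-S_{n-1})\Big(1+\log\frac{\mu_n}{\lambda_0}\Big)\le\frac{\Delta(\mu_n)}4+\frac\gamma4+\frac{16M}{\sqrt n}\log\Big(128\sqrt{T/n}\Big).$$
The last two terms sum over $n\le T$ to at most $CM\sqrt T$, because $\int_0^1s^{-1/2}\log(1/s)\,ds<\infty$.

We bound the remaining errors in the sub-Gaussian norm
$$\|Y\|_{\psi_2}=\inf\{s>0:\mathbf Ee^{Y^2/s^2}\le2\}.$$
A bound $s$ on this norm is equivalent, up to absolute constants, to the tail bound $\Pr(|Y|>u)\le2e^{-u^2/s^2}$ [19]. The DKW inequality and the triangle inequality give $\|e_n\|_{\psi_2}\le CM/\sqrt n$. The Azuma–Hoeffding inequality gives $\|\mathcal M\|_{\psi_2}\le CM\sqrt T$. By Lemma 5, $B_T+\sum_{2^l<T}B_{2^l}\le CM\sqrt T$.

Write $R=\sum_{n\le T}P_n-TG^*$. Apply (21) with $t=0$, and (17) with $t=0$ and $\lambda=2\lambda_0$. Since $T\Delta(2\lambda_0)\le M\sqrt T$, there is a random variable $\Xi\ge0$ with $\|\Xi\|_{\psi_2}\le CM\sqrt T$ such that
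$$R+\frac14\sum_{n\le T}\Delta(\mu_n)\le\lambda_0Z_T+\Xi,\qquad R\ge2\lambda_0Z_T-\Xi.$$
The credit has different coefficients in these two inequalities, so it can be eliminated. Using $Z_T\ge0$, we obtain
$$\lambda_0Z_T+\frac14\sum_{n\le T}\Delta(\mu_n)\le2\Xi,\qquad|R|\le3\Xi. \tag{24}$$

By part (a), Algorithm 1 is feasible for (3). By (24), its long-run mean power is $G^*$. So $P^*\le G^*$, and Lemma 4 gives equality. Thus $R=R_T$, and (24) gives both bounds in (b). Almost sure convergence of the average power follows from the Borel–Cantelli lemma with $\alpha=T^{-2}$.

*Part (c).* Here the constants implied by $O(\cdot)$ may depend on the whole model. By concavity and uniqueness of the maximizer, $\Delta(\lambda)\to0$ implies $\lambda\to\lambda^*$. In particular, (16) gives $\lambda^*\le\bar\lambda/2$. The comparison value used in part (b) is therefore at least $\lambda^*/2$ for every $T$. By (24), (18) and the Borel–Cantelli lemma, almost surely
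$$\sum_{n\le T}\Delta(\mu_n)=O(\sqrt{T\log T}),\qquad Z_T=O(\sqrt{T\log T}),\qquad B_T=O(\sqrt{\log T}). \tag{25}$$

Now use (21) with $\lambda_0=\lambda^*$ and (17) with $\lambda=\lambda^*$, on windows with $T-T^{3/4}\le t<T$. Almost surely, $e_n=O(\sqrt{(\log n)/n})$. Also, all the martingale sums over these windows are $O(T^{3/8}\sqrt{\log T})$. Both facts follow from the two concentration inequalities, a union bound and the Borel–Cantelli lemma. The logarithmic sum in (21) is bounded above by $O(T^{1/4})$, since $\mu_n\le2$. Subtracting (17) from (21) gives, uniformly over these windows,
$$\Phi_T(Z_T)\le\Phi_t(Z_t)+o(\sqrt T). \tag{26}$$

Put $y_n=\frac12+Z_n/S_n$. Then $\Phi_n(Z_n)=S_n\varphi(y_n)$, where
$$\varphi(y)=\max_{0<\lambda\le\bar\lambda}\{\log(\lambda/\lambda^*)-(\lambda-\lambda^*)y\}.$$
This function is convex and nonnegative, and it vanishes only at $y=1/\lambda^*$. By (12), along any subsequence, $y_n\to1/\lambda^*$ if and only if $\lambda_{n+1}\to\lambda^*$.

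By (25), we can choose $t=t(T)$ in the above range with $\Delta(\mu_{t+1})\to0$. Since $\lambda^*<\bar\lambda$, this gives $\lambda_{t+1}\to\lambda^*$, and so $\varphi(y_t)\to0$. Then (26) gives $\varphi(y_T)\to0$. Hence $\lambda_n\to\lambda^*$.

Finally, take $k=K$ if $K$ is finite, and any fixed $k\ge2M/\lambda^*$ otherwise. For large $n$, the first $k$ marginal costs used in slot $n$ solve the empirical equation (9) with cap $k$. For $K=\infty$ this uses Lemma 1(iv). These vectors are bounded by Lemma 1(i). Since $\Omega(w)_i=\mathbf Ef(i,\xi)-\mathbf Ef(i-1,\xi)$ and $e_n\to0$, Lemma 3 shows that each limit point solves the true equation (9) at $\lambda^*$. Uniqueness gives convergence of the marginal costs, and hence of $V_n$. ■

### D. Proof of Theorem 2

For $0\le l\le J+1$, put
$$\tau_l=l(J+1-l),\qquad\omega_l=\frac l{J+1}+\frac{\tau_l}{J(J+1)}.$$
The sequence $\omega_l$ is nondecreasing, with $\omega_0=0$ and $\omega_J=\omega_{J+1}=1$. For $1\le l\le J$,
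$$\omega_l=\frac1{J(J+1)}+\frac{\omega_{l-1}+\omega_{l+1}}2.$$
Set
$$\lambda=\frac{\eta_1-\eta_0}{J(J+1)}\le\bar\lambda,\qquad w_i=\eta_0+(\eta_1-\eta_0)\,\omega_{\lceil i/h\rceil}.$$
With $l=\lceil i/h\rceil$, the $(i+h)$-th smallest entry of the list is $\eta_0+(\eta_1-\eta_0)\omega_{l-1}$ in the good state. It is $\eta_0+(\eta_1-\eta_0)\omega_{l+1}$ in the bad state. Thus $w$ solves (9) with cap $K$. Since $\eta_0\le w_i\le\eta_1$, the lazy action attains the minimum in (8).

The lazy backlog is $hN_n$, where $N_n$ is the symmetric random walk on $\{0,\dots,J\}$ that stays put instead of leaving this set. Its stationary law is uniform, so the mean backlog is $hJ/2=D\bar a$. The lazy scheduler is therefore feasible for (3), and its mean power is $G(\lambda)$. By Lemma 4, $P^*=G(\lambda)$.

Let $Z_T^\circ$ be the lazy credit, and put $\Gamma(l)=\sum_{i\le l}\tau_i$. Given $N_{n-1}=l$, the variable
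$$\Gamma(N_n)-\Gamma(l)-(J/2-l)$$
equals $\pm(\tau_l+\tau_{l+1})/2$ with equal probability. This also holds at the endpoints, because $\tau_0=\tau_{J+1}=0$. Hence $-Z_T^\circ/h$ is a martingale up to a bounded term. Its asymptotic variance $\sigma^2$ is the stationary mean square of these increments. By Jensen's inequality,
$$\sigma\ge\frac1{J+1}\sum_{l=0}^J\frac{\tau_l+\tau_{l+1}}2=\frac{J(J+2)}6.$$
The central limit theorem for finite irreducible Markov chains shows that $Z_T^\circ/\sqrt T$ converges in law to a centered normal variable of variance $h^2\sigma^2$. By Fatou's lemma,
$$\liminf_{T\to\infty}\frac{\lambda\,\mathbf E(Z_T^\circ)^+}{\sqrt T}\ge\frac{\lambda h\sigma}{\sqrt{2\pi}}\ge\frac{(\eta_1-\eta_0)M}{12\sqrt{2\pi}}. \tag{27}$$

Now take any scheduler satisfying (4) at time $T$, with transmissions $U_n$. Define a modified scheduler that sends as much as possible in good slots. In bad slots it sends $U_n$ packets, or its whole queue if that is smaller. By induction, its backlog exceeds neither the original backlog nor the lazy one. Its credit $Z_T'$ therefore satisfies
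$$Z_T'\ge\max\{-K,Z_T^\circ\}\ge(Z_T^\circ)^+-K.$$

The modification does not increase $P(X_n,u)-\eta_0u$ in any slot. In a good slot it sends at least $h$ packets, which minimizes this quantity. In a bad slot the quantity is increasing in $u$. The two schedulers send total numbers of packets that differ by at most $K$. So the modification adds at most $\eta_0K$ to the energy.

Applying (17) to the modified scheduler and taking expectations gives
$$\mathbf ER_T\ge\lambda\,\mathbf E(Z_T^\circ)^+-CK$$
for the original one. The right side does not depend on the scheduler. Since $12\sqrt{2\pi}<31$, the theorem follows from (27). ■
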